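# Exact asymptotics for convex underestimators of polynomials with a regular envelope

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lasserre and Thanh underestimate a polynomial $f$ on a box by the convex polynomial $f_d^*\le f$ of degree at most $d$ that is closest to $f$ in $L_1$. We find the exact asymptotics, as $d\to\infty$, of the $L_1$-distance from $f_d^*$ to the convex envelope of $f$. The result covers all univariate and all separable polynomials, and a nonempty open set of non convex polynomials in every dimension and every degree at least 6. In the nondegenerate case the distance is asymptotic to $C(f)(\log d/d)^3$, with $C(f)$ explicit. A lower bound of this order holds whenever $f$, minus some linear form, has exactly two minimizers, both interior and nondegenerate. In one variable, convexity alone and underestimation alone each allow the rate $O(d^{-3})$, so the logarithm is the price of requiring both.**

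## I. Introduction

Let $f$ be a polynomial on the box $\mathbf B=[-1,1]^n$, let $\lambda$ be the uniform probability measure on $\mathbf B$, and consider the problem

$$\rho_d=\min_{h\in\mathbb R[x]_d}\Big\{\int_{\mathbf B}(f-h)\,d\lambda:\ h\le f \text{ on }\mathbf B,\ h\text{ convex on }\mathbf B\Big\}.\tag{1}$$

Lasserre and Thanh [1] introduced (1) as an alternative to the $\alpha$BB underestimators [2] used in branch and bound. They proved that it has an optimal solution $f_d^*$. For fixed $d$, they gave semidefinite programs whose solutions $f_{dk}$ satisfy $\|f-f_{dk}\|_1\downarrow\rho_d$ as $k\to\infty$.

Any further improvement must come from raising $d$. Every convex underestimator lies below the convex envelope $\check f$ of $f$ on $\mathbf B$, so the part of $\rho_d$ that can be removed is

$$e_d:=\rho_d-\int_{\mathbf B}(f-\check f)\,d\lambda=\int_{\mathbf B}(\check f-f_d^*)\,d\lambda .$$

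Upper bounds on $e_d$ follow from uniform convex approximation, by subtracting a constant. Shvedov's theorems give $O(1/d)$ for a Lipschitz envelope [3], and $O(d^{-2})$ when $n=1$ [4]. Bondarenko, Prymak and Shevchuk [5] recently extended the second order estimate to Euclidean balls. Also in the uniform norm, Colbrook and Drysdale [6] proved that convex approximation of $|x|^p$, $p\ge1$, has an asymptotic constant, given by an extremal problem for entire functions.

In $L_1$ and for $n=1$, the two constraints have been studied separately. Since $\check f''$ has bounded variation, $\check f$ is within $O(d^{-3})$ of a polynomial lying below it (Freud [7]). It is also within $O(d^{-3})$ of a convex polynomial (DeVore, Hu and Leviatan [8]). We know of no published asymptotic formula when both constraints are imposed.

**Contribution.** We show that the two constraints together force a slower rate, and we compute it with its constant.

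- Every hypersurface across which $\check f$ passes regularly from a ruled piece to a curved piece gives an explicit lower bound on $e_d$. If $\check f$ has no other singularities, the bound is asymptotically exact (Theorem 1).
- For every univariate or separable $f$, either $e_d=0$ for large $d$, or $e_d\sim C(f)(\log d/d)^{m+1}$ with an explicit even $m$ and an explicit $C(f)>0$ (Corollaries 1 and 2).
- For the non convex $f$ in an open class described in Theorem 2,

$$e_d\sim\frac{8}{3\pi^3\,2^n}\left(\int_\Gamma\frac{\big(\sum_i|\nu_i|\sqrt{1-x_i^2}\big)^3}{\nu^T\,\nabla^2f(x)^{-1}\,\nu}\,d\sigma\right)\Big(\frac{\log d}{d}\Big)^3.\tag{2}$$

Here $\Gamma$ is the boundary of $\{\check f<f\}$, $\nu$ is its unit normal, and $\sigma$ is surface measure.

The logarithm arises as follows. On a segment where $\check f$ is affine, the error $\check f-h$ is nonnegative and concave, so a small integral makes it uniformly small. A polynomial that close to an affine function must stay close to it for a distance of order $\log d/d$ beyond the end of the segment, where $f$ is already curving upwards.

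The Phragmén–Lindelöf method that we use to measure this distance is classical. The scale $\log d/d$ is also known from the approximation of the sign function; see Eremenko and Yuditskii [9]. Our matching construction adapts the integral representation of the Coulomb wave function [10, §33.7].

## II. Notation and definitions

Let $\mathbb R[x]_d$ be the space of polynomials of total degree at most $d$. Write $t_+=\max(t,0)$, $\operatorname{sinc}t=(\sin t)/t$, and $\widehat W(\xi)=\int W(v)e^{-i\xi v}dv$. Put

$$\delta:=\frac{\log d}{d},\qquad \|u\|_x:=\sum_{i=1}^n|u_i|\sqrt{1-x_i^2}\quad(x\in\mathbf B,\ u\in\mathbb R^n).$$

The letters $C$ and $c_0$ denote positive constants that may change from line to line. They never depend on $d$, or on the large parameter $L$ used below. Smooth means $C^\infty$.

A nonnegative concave function on a convex body in $\mathbb R^n$ is at most $n+1$ times its mean. We also use two standard facts about entire functions.

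*Proposition 1 ([11, Ch. 6]): Let $W$ be entire of exponential type at most $\Lambda$. If $|W|\le M$ on $\mathbb R$, then $|W(z)|\le Me^{\Lambda|\operatorname{Im}z|}$. If $W\in L_1(\mathbb R)$, then $\widehat W$ vanishes outside $[-\Lambda,\Lambda]$.*

*Definition 1:* An *interface* of $f$, of integer order $m\ge2$, is a set $\Gamma=\{x\in U\cap\mathbf B:s(x)=0\}$, where $U\subset\mathbb R^n$ is open and $\gamma,s,c$ are smooth functions on $U$ such that:

- $c>0$, and $\check f=\gamma+c\,s_+^m$ on $U\cap\mathbf B$;
- $\nabla^2\gamma\succeq0$ has rank $n-1$ on $U$, and wherever $s=0$ its kernel is not orthogonal to $\nabla s$.

A finite family of interfaces with disjoint sets $U$ is *complete* if each $\Gamma$ is compact and $\check f$ agrees with a smooth function near every other point of $\mathbf B$. The envelope is then called *regular*.

On $\Gamma$ let $\nu=\nabla s/|\nabla s|$, and let $J=m!\,c\,|\nabla s|^m$ be the jump of the $m$-th normal derivative of $\check f$. Define

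$$I(\Gamma):=\int_\Gamma J\,\|\nu\|_x^{m+1}\,d\sigma,$$

where $\sigma$ is counting measure if $n=1$. The set $\Gamma\cap\partial\mathbf B$ contributes nothing, because at almost every point of $\Gamma\cap\{x_i=\pm1\}$ the normal is parallel to the $i$-th axis.

We may multiply $s$ by a positive smooth function and adjust $c$, without changing $J$. Hence $\omega:=1/|\nabla s|$ can be made equal on $\Gamma$ to any given positive smooth function. On $\Gamma$ we have

$$\|\nabla s\|_x=\frac{\|\nu\|_x}{\omega},\qquad c\,\omega=\frac{J\,\omega^{m+1}}{m!}.\tag{3}$$

Finally, for $a>0$ put $a'=ma/(m-1)$. Let $T_a$ be the continuous function that vanishes on $(-\infty,a]$, is affine on $[a,a']$, and equals $t^m$ on $[a',\infty)$. Its affine piece is tangent to $t^m$ at $a'$. So $T_a$ is convex, $T_a\le t_+^m$, and

$$\int_{\mathbb R}(t_+^m-T_a)\,dt=\kappa_m a^{m+1},\qquad \kappa_m:=\frac1{2(m+1)}\Big(\frac m{m-1}\Big)^m.\tag{4}$$

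Put $A_m:=\kappa_m(2/\pi)^{m+1}$. In particular $A_2/2!=8/(3\pi^3)$.

## III. Main result

The first lemma identifies the oscillations that a polynomial of degree $d$ can follow near a given point.

*Lemma 1: Let $s$ be real and smooth on an open set $U$, let $\psi\in C_c^\infty(U)$, and let $N\in\mathbb N$.*

*(i) Suppose $\|\nabla s\|_x<1$ on $\mathbf B\cap\operatorname{supp}\psi$. For $|\xi|\le d$ there is a complex polynomial $p_\xi$ of degree at most $d$, continuous in $\xi$, with $\|\psi e^{i\xi s}-p_\xi\|_{C^2(\mathbf B)}\le Cd^{-N}$.*

*(ii) Suppose $\operatorname{supp}\psi\subset\operatorname{int}\mathbf B$ and $\|\nabla s\|_x>1$ on $\operatorname{supp}\psi$. For $h\in\mathbb R[x]_d$ and $|\xi|\ge d$,*

$$\Big|\int\psi\,h\,e^{-i\xi s}\,dx\Big|\le C|\xi|^{-N}\max_{\mathbf B}|h|.$$

*Proof:* Substitute $x_i=\cos\theta_i$. The $\ell_1$-norm of the gradient of $s(\cos\theta)$ is $\|\nabla s\|_x$. For $j\in\mathbb Z^n$ consider the phase $\xi s(\cos\theta)-j^T\theta$, and put $\mu=\max(|\xi|,|j|_1)$.

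Take $|j|_1>d$ in case (i), and $|j|_1\le d$ in case (ii). On the support of $\psi(\cos\theta)$, the gradient of the phase then has norm at least $c_0\mu$, and its derivatives of each order are $O(\mu)$. By repeated integration by parts, the oscillatory integral with any fixed smooth amplitude supported there is $O(\mu^{-N'})$ for every $N'$.

In case (i), this bounds the coefficients of total degree greater than $d$ in the tensor Chebyshev expansion of $\psi e^{i\xi s}$. The Chebyshev polynomial with index $j$ has $C^2$-norm $O(|j|_1^4)$, so we may take the truncated expansion for $p_\xi$.

In case (ii), use the amplitude $\psi(\cos\theta)\prod_i\sin\theta_i$ on $(0,\pi)^n$. The function $h(\cos\theta)$ is a combination of at most $(2d+1)^n$ exponentials with $|j|_1\le d$, and its coefficients are bounded by $\max_{\mathbf B}|h|$. ∎

The next lemma is the lower bound in one variable.

*Lemma 2: Let $g$ be continuous on $[-r,r]$, with $g(v)=\bar c\,v_+^m(1+O(v))$ and $\bar c>0$. Let $\zeta\in C_c^\infty(-r,r)$ equal 1 near 0. Let $w_d\le g$ be continuous and convex on $[-r,r]$, with $|\widehat{\zeta w_d}(\xi)|\le C|\xi|^{-m-2}$ for $|\xi|\ge d$. Then*

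$$\liminf_{d\to\infty}\ \delta^{-m-1}\int_{-r}^r(g-w_d)\,dv\ \ge\ \bar c\,A_m .$$

*Proof:* Write $w=w_d$. We may pass to a subsequence that realizes the lower limit, and assume that the integral is $O(\delta^{m+1})$ along it.

On $[-r,0]$ the function $-w$ is nonnegative and concave, so $|w|\le C\delta^{m+1}$ there. For $v\ge0$, convexity gives $w(v)\ge2w(0)-w(-v)\ge2w(0)$. Thus $|w(v)|\le C(\delta^{m+1}+v_+^m)$ on $[-r,r]$. Put

$$F(v)=\frac1{2\pi}\int_{-d}^d\widehat{\zeta w}(\xi)e^{i\xi v}d\xi,\qquad W(v)=F(v)\operatorname{sinc}(v/\delta)^m .$$

By hypothesis, $|F-\zeta w|\le Cd^{-m-1}$ on $\mathbb R$. The function $W$ has exponential type at most $\Lambda:=d+m/\delta=(1+o(1))d$. With $M=C\delta^m$ for a suitable $C$,

$$|W|\le M\ \text{ on }\mathbb R,\qquad |W|\le M\delta\ \text{ on }(-\infty,0].$$

Let $\ell=2\log(1/\delta)/(\pi\Lambda)$, so that $\ell=(2/\pi+o(1))\delta$. On the domain $\Omega=\mathbb C\setminus((-\infty,0]\cup[\ell,\infty))$ define, with the principal square root,

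$$\Psi(z)=\int_z^\ell\sqrt{\frac{\ell-u}{u}}\,du .$$

The integrand has purely imaginary boundary values on both slits. Hence $\operatorname{Re}\Psi=0$ on $[\ell,\infty)$, and $\operatorname{Re}\Psi=\pi\ell/2$ on $(-\infty,0]$. At infinity the integrand is $\mp i(1-\ell/(2u))+O(|u|^{-2})$ in the upper and lower half-planes respectively. So $\operatorname{Re}\Psi(z)+|\operatorname{Im}z|$ is bounded.

By Proposition 1, $We^{\Lambda\Psi}$ is bounded on $\Omega$. Its modulus is at most $M$ on both slits, because $e^{\Lambda\pi\ell/2}=1/\delta$. The Phragmén–Lindelöf principle gives $|We^{\Lambda\Psi}|\le M$ on $\Omega$.

Fix $0<a<2/\pi$. For large $d$ we have $\Lambda\Psi(a\delta)\ge c_0\Lambda\delta\ge c_0\log d$. Therefore $W(a\delta)=o(\delta^m)$, and so $w(a\delta)=o(\delta^m)$. The inequality

$$w(t\delta)\le\bar c\,\delta^m\,T_a(t)+o(\delta^m)$$

now holds at $t=0$, $a$ and $a'$. By convexity it holds uniformly on $[0,a']$. By (4), the integral of $g-w$ over $[0,a'\delta]$ is at least $(\bar c\,\kappa_ma^{m+1}-o(1))\delta^{m+1}$. Let $a\uparrow2/\pi$. ∎

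To attain the constant $2/\pi$, we need a nonnegative kernel that decays as fast as possible on one side.

*Lemma 3: Let $\tau>2/\pi$ and $m,N\ge2$. There are $\eta\in(0,1)$ and $R_0>0$ with the following property. For all large $L$ there is a probability density $K=K_L$, entire of exponential type at most $L-1$, such that $\tilde K(t):=(1+|t|)^{m+2}K(t)$ satisfies:*

*(i) $\tilde K\to0$ as $L\to\infty$, uniformly outside each neighborhood of 0;*

*(ii) $\tilde K(t)\le e^{-(1+\eta)L}$ for $t\le-\tau$;*

*(iii) $\tilde K(t)\le e^{-NL}$ for $|t|\ge R_0$.*

*Proof:* For $b>0$ let

$$\Phi_b(z)=\int_{-1}^1\exp\big(izu-2ib\operatorname{artanh}u\big)\,\frac{du}{(u-i)^2}.$$

This function has exponential type at most 1, and $|\Phi_b|,|\Phi_b'|\le\pi/2$ on $\mathbb R$.

In the lower half-plane, $\operatorname{artanh}u$ is holomorphic with imaginary part in $(-\pi/2,0)$. That imaginary part has boundary value $-\pi/2$ at real $u$ with $|u|>1$. So for $z\le0$ the exponential factor has modulus at most 1 in the lower half-plane, and modulus $e^{-\pi b}$ on those two rays. By Cauchy's theorem the integral over the whole real line vanishes. Hence

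$$|\Phi_b(z)|\le\tfrac\pi2\,e^{-\pi b}\qquad(z\le0).\tag{5}$$

At $z=2b$ the phase is $2b(u-\operatorname{artanh}u)$, with derivative $-2bu^2/(1-u^2)$. Away from $u=0$, one integration by parts gives a contribution $O(1/b)$. Stationary phase at the cubic critical point $u=0$ [12, Ch. VIII, §1] then gives

$$\Phi_b(2b)\sim-2\pi\operatorname{Ai}(0)\,(2b)^{-1/3}\qquad(b\to\infty),\tag{6}$$

where $\operatorname{Ai}$ is the Airy function and $\operatorname{Ai}(0)>0$.

Choose $\alpha>1/(\pi\tau)$ and $\beta>0$ with $\alpha+\beta<1/2$. Put $b=\alpha\tau L/2$ and

$$K(t)=Z^{-1}\,\big|\Phi_b(\alpha L(t+\tau))\big|^2\,\operatorname{sinc}(\beta t)^{2\lfloor L\rfloor},$$

where $Z$ normalizes the integral to 1. The type of $K$ is at most $2(\alpha+\beta)L\le L-1$.

By (6) and the bound on $\Phi_b'$, we have $ZK(t)\ge c_0L^{-2/3}$ for $|t|\le c_0L^{-4/3}$. Thus $Z\ge c_0L^{-2}$, and

$$\tilde K(t)\le CL^2\,\big|\Phi_b(\alpha L(t+\tau))\big|^2\,|\operatorname{sinc}\beta t|^{L}.$$

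This gives (i), and (iii) with $R_0=e^{N+1}/\beta$. For $t\le-\tau$, (5) gives $\tilde K(t)\le CL^2e^{-\pi\alpha\tau L}$. Since $\pi\alpha\tau>1$, (ii) follows. ∎

We use this kernel to smooth $t_+^m$ from below. Property (c) is what will preserve convexity in several variables.

*Lemma 4: Let $m,N\ge2$ and $\epsilon>0$. There are $\eta\in(0,1)$ and $R>0$ such that, for all large $L$, some entire function $H$ of exponential type at most $L-1$ is real and convex on $\mathbb R$ and satisfies:*

*(a) $0\le H(t)\le t_+^m+Ce^{-(1+\eta)L}$ on $\mathbb R$;*

*(b) $|(H-t_+^m)^{(j)}|\le Ce^{-NL}$ for $|t|\ge R$ and $j=0,1,2$;*

*(c) $H+|H'|\le C\min(H'',1)+Ce^{-NL}$ on $[-R,R]$;*

*(d) $\int_{-R}^R|t_+^m-H|\,dt\le A_m+\epsilon$.*

*Proof:* Choose $2/\pi<\tau<a$ with $\kappa_ma^{m+1}<A_m+\epsilon$. Take $K,\eta,R_0$ from Lemma 3, and put $R_1=R_0+2a+1$ and $R=R_0+R_1$. Let $S_1$ vanish for $t\le a$, and let

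$$S_1(t)=t^m-a^m\,\frac{(R_1-t)_+^2}{(R_1-a)^2}\qquad(t\ge a).$$

Since $R_1-a>a$, the function $S_1$ is convex, with $S_1''\ge c_0t^{m-2}$ on $(a,\infty)$.

Put $S=(1-\epsilon')T_a+\epsilon'S_1$, with $\epsilon'>0$ so small that $\int(t_+^m-S)\,dt<A_m+\epsilon$. Then $S''\ge c_0t^{m-2}$ on $(a,\infty)$. Also $S<t^m$ on $(0,R_1)$, and $S=t^m$ on $[R_1,\infty)$.

By Lemma 3(i), the moments of $K$ of orders $1,\dots,m$ tend to 0. Hence there is a polynomial $P$ of degree $m$ with $P*K=t^m$, and $P\to t^m$ coefficientwise. Fix a smooth $\chi$ that is 0 on $(-\infty,a]$ and 1 on $[2a,\infty)$, and define

$$T=S+\chi\cdot(P-t^m),\qquad H(t)=\int T(t-u)K(u)\,du .$$

For large $L$, the function $T$ is convex, vanishes on $(-\infty,a]$, and has $T''\ge c_0$ on $(a,\infty)$. Moreover $T\le P$ on $[2a,\infty)$, and $T=P$ on $[R_1,\infty)$. The functions $T$ and $P$ and their first two derivatives are $O((1+|t|)^m)$, apart from one bounded atom of $T''$ at $a$.

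It follows that $H$ is convex and nonnegative, that $H\to S$ locally uniformly, and that $t^m-H=(P-T)*K$. The convergence gives (d). Proposition 1, applied to $(z\pm i)^{m+2}K(z)$, shows that $H(z)=\int T(v)K(z-v)\,dv$ is entire of type at most $L-1$.

*(a)* If $t\le a-\tau$, only $u\le-\tau$ contributes to $H(t)$, and Lemma 3(ii) applies. On $[a-\tau,R_1-1]$ we have $S<t^m$, so $H<t^m$ for large $L$. If $t\ge R_1-1$, then $(P-T)(t-u)$ can be negative only when $t-u<2a$. In that case $u>R_0$ and $|t-u|\le2a+u$, so Lemma 3(iii) gives $t^m-H\ge-Ce^{-NL}$.

*(b)* For $t\ge R$ use $(P-T)*K$, and for $t\le-R$ use $T*K$. In both cases only values with $|u|\ge R_0$ and $|t-u|\le R_1+|u|$ contribute. Differentiate the first factor and apply Lemma 3(iii).

*(c)* Let $\mu(t)=\int_{-\infty}^{t-a}K\le1$. Then $H''\ge c_0\mu$. For $|t|\le R$, splitting the convolution at $u=-R_0$ gives $H+|H'|\le C\mu+Ce^{-NL}$. ∎

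*Theorem 1: Let $\Gamma_1,\dots,\Gamma_q$ be interfaces of $f$ with disjoint sets $U_j$ and orders $m_j$. Put $m=\min_jm_j$ and*

$$C^*=\frac{A_m}{2^n\,m!}\sum_{j:\,m_j=m}I(\Gamma_j).$$

*Then*

$$\liminf_{d\to\infty}\Big(\frac d{\log d}\Big)^{m+1}e_d\ \ge\ C^*.$$

*If the family is complete, then the limit exists and equals $C^*$.*

*Proof: Lower bound.* Let $h=f_d^*$. The function $\max_{\mathbf B}f-h$ is nonnegative and concave, and its mean is bounded because $\rho_d\le\rho_0$. Hence $\max_{\mathbf B}|h|\le C$.

Fix an interface $\Gamma$ of order $m$ that meets $\operatorname{int}\mathbf B$, and fix $\epsilon\in(0,1)$. Let $\phi\not\equiv0$ be smooth and compactly supported in $\Gamma\cap\operatorname{int}\mathbf B$, with $0\le\phi\le1$. Normalize $s$ so that

$$(1-\epsilon)\|\nu\|_x\le\omega<\|\nu\|_x\quad\text{on }\operatorname{supp}\phi .$$

For $y\in\Gamma$ let $u(y)$ be the vector in $\ker\nabla^2\gamma(y)$ with $u^T\nabla s=1$. Locally, the level sets of $\nabla\gamma$ are curves by the constant rank theorem, and they are convex sets because $\gamma$ is convex. So they are segments, and $\gamma$ is affine along $v\mapsto y+vu(y)$.

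For small $r$, the formula $x=y+vu(y)$ defines coordinates $(y,v)$ in $U\cap\operatorname{int}\mathbf B$, with $y$ near $\operatorname{supp}\phi$ and $|v|\le r$. Write $dx=D(y,v)\,d\sigma(y)\,dv$. On $\Gamma$ we have $\nabla v=\nabla s$ and $D=\omega$. By (3), we can shrink $r$ so that $\|\nabla v\|_x>1$ and $D\ge(1-\epsilon)\omega(y)$ whenever $y\in\operatorname{supp}\phi$. Define

$$w_d(v)=\int_\Gamma\phi(y)\,\omega(y)\,(h-\gamma)(y+vu(y))\,d\sigma(y),$$

and define $g(v)$ in the same way with $\check f$ in place of $h$. Then $w_d$ is convex and $w_d\le g$. Since $s(y+vu(y))=v+O(v^2)$, (3) gives

$$g(v)=\bar c\,v_+^m(1+O(v)),\qquad \bar c=\frac1{m!}\int_\Gamma\phi\,J\,\omega^{m+1}d\sigma .$$

Take $\zeta$ as in Lemma 2 and put $\psi=\zeta(v)\phi(y)\omega(y)/D(y,v)$. Then

$$\widehat{\zeta w_d}(\xi)=\int\psi\,(h-\gamma)\,e^{-i\xi v(x)}\,dx .$$

Apply Lemma 1(ii) with amplitude $\psi$ and polynomial $h$, and again with amplitude $\psi\gamma$ and polynomial 1. This verifies the hypothesis of Lemma 2. Therefore

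$$\int_{U\cap\mathbf B}(\check f-h)\,dx\ \ge\ (1-\epsilon)\int_{-r}^r(g-w_d)\,dv\ \ge\ \big((1-\epsilon)\,\bar c\,A_m-o(1)\big)\delta^{m+1}.$$

Let $\epsilon\to0$ and $\phi\uparrow1$, and add over the disjoint sets $U_j$ with $m_j=m$. Since $d\lambda=2^{-n}dx$, the lower bound follows.

*Upper bound.* Assume the family is complete. Fix $\epsilon>0$, and put $N=m+2$ and $L=\log d$. On each $\Gamma_j$, normalize $s_j$ so that $\|\nu\|_x<\omega\le\|\nu\|_x+\epsilon$.

Choose $\chi_j\in C_c^\infty(U_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ near $\Gamma_j$. Take its support so small that on it

$$|s_j|\le1,\qquad \nabla^2\gamma_j+c_j\nabla s_j\nabla s_j^T\succeq c_0\mathbf I,\tag{7}$$

and that $\|\nabla s_j\|_x<1$ at its points in $\mathbf B$. Let $H_j$ be given by Lemma 4 for the order $m_j$, and let $\eta$ be the least of the corresponding exponents. On $\mathbf B$ define

$$G=\check f+\sum_j\chi_jc_j\Big(\delta^{m_j}H_j(s_j/\delta)-(s_j)_+^{m_j}\Big).$$

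We show that $G$ is nearly a polynomial and nearly convex, and then correct it.

*Step 1: approximation by a polynomial.* The function $\check f-\sum_j\chi_jc_j(s_j)_+^{m_j}$ does not depend on $d$. By completeness it extends to a function in $C_c^\infty(\mathbb R^n)$, so Lemma 1(i) applies to it with $s=0$.

For the remaining terms, put $V_j(v)=\delta^{m_j}H_j(v/\delta)\operatorname{sinc}(v)^{m_j+2}$. Its type is at most $(L-1)/\delta+m_j+2$, which is at most $d$ for large $d$. By Lemma 4(a), its $L_1(\mathbb R)$-norm is bounded. With $\psi_j=\chi_jc_j/\operatorname{sinc}(s_j)^{m_j+2}$, Proposition 1 gives

$$\chi_jc_j\,\delta^{m_j}H_j(s_j/\delta)=\frac1{2\pi}\int_{-d}^d\widehat V_j(\xi)\,\psi_j\,e^{i\xi s_j}\,d\xi .$$

Apply Lemma 1(i) under the integral, with exponent $N+1$, and take real parts. We obtain $p\in\mathbb R[x]_d$ with $\|G-p\|_{C^2(\mathbf B)}\le Cd^{-N}$.

*Step 2: convexity.* The $j$-th *layer* is the set $\{x\in\mathbf B\cap\operatorname{supp}\chi_j:|s_j|\le R\delta\}$, where $R$ is the constant of Lemma 4 for $H_j$. Outside the layers, $\check f$ is smooth and convex, and $G-\check f$ is $O(d^{-N})$ in $C^2$ by Lemma 4(b). Thus $\nabla^2G\succeq-Cd^{-N}\mathbf I$ there.

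For large $d$ we have $\chi_j=1$ near the $j$-th layer. On that layer, with $H_j$ and its derivatives evaluated at $s_j/\delta$,

$$\nabla^2G=\nabla^2\gamma_j+\delta^{m_j-2}H_j''\,c_j\nabla s_j\nabla s_j^T+O\big(\delta^{m_j-1}(H_j+|H_j'|)\big).$$

Let $\mu=\delta^{m_j-2}\min(H_j'',1)\in[0,1]$. By (7) and $\nabla^2\gamma_j\succeq0$, the sum of the first two terms is at least $c_0\mu\mathbf I$. By Lemma 4(c), the last term has norm at most $C\delta\mu+Cd^{-N}$. So for large $d$ we have $\nabla^2G\succeq-Cd^{-N}\mathbf I$ on all of $\mathbf B$.

*Step 3: correction and error.* Lemma 4(a) gives $G\le\check f+C\delta^md^{-1-\eta}$. Also $d^{-N}\le\delta^md^{-1-\eta}$. Hence, for a large constant $C_1$, the polynomial

$$h=p+C_1d^{-N}(|x|^2-n)-C_1\delta^md^{-1-\eta}$$

is feasible in (1), and $\max_{\mathbf B}|h-G|=o(\delta^{m+1})$.

Outside the layers, $|\check f-G|=o(\delta^{m+1})$. By the coarea formula, the integral of $|\check f-G|$ over the $j$-th layer is

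$$\delta^{m_j+1}\int_{-R}^R|t_+^{m_j}-H_j(t)|\,E_j(\delta t)\,dt,\qquad E_j(v):=\int_{\mathbf B\cap\{s_j=v\}}\frac{\chi_jc_j}{|\nabla s_j|}\,d\sigma .$$

Since $\mathbf B$ is closed, $\limsup_{v\to0}E_j(v)\le E_j(0)$. The layers with $m_j>m$ contribute $o(\delta^{m+1})$. By Lemma 4(d) and (3),

$$\limsup_{d\to\infty}\frac{e_d}{\delta^{m+1}}\le\frac{A_m+\epsilon}{2^n\,m!}\sum_{j:\,m_j=m}\int_{\Gamma_j}J\,(\|\nu\|_x+\epsilon)^{m+1}d\sigma .$$

Let $\epsilon\to0$. ∎

The lower bound in Theorem 1 is local: it requires nothing of $\check f$ outside the sets $U_j$. It applies to every convex underestimator of degree at most $d$, and in particular to $f_{dk}$ for every $k$.

## IV. Consequences for the moment method

### A. Univariate polynomials

Let $n=1$ and $\deg f\ge2$. Consider the maximal intervals of positive length on which $\check f$ is affine, and let $X$ be the set of their endpoints in $(-1,1)$. For $a\in X$, let $m(a)$ be the least $j\ge2$ with $f^{(j)}(a)\ne0$.

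*Corollary 1: If $X$ is empty, then $e_d=0$ for $d\ge\deg f$. Otherwise $m=\min_{a\in X}m(a)$ is even, and*

$$e_d\sim\frac{A_m}{2\,m!}\sum_{a\in X,\ m(a)=m}f^{(m)}(a)\,(1-a^2)^{(m+1)/2}\ \Big(\frac{\log d}d\Big)^{m+1},$$

*where every term of the sum is positive.*

*Proof:* The set $\{\check f<f\}$ is semi-algebraic. So $\check f$ has finitely many pieces, each affine or equal to $f$. At an interior junction, the convex function $\check f$ is touched from above by $f$ and is therefore differentiable. Adjacent affine pieces thus lie on one line, and $\check f$ is smooth off $X$. If $X$ is empty, $\check f$ is affine or equal to $f$.

At $a\in X$, the envelope equals the tangent $\gamma$ to $f$ on one side and $f$ on the other. Since $f\ge\gamma$ on $[-1,1]$, we have $f-\gamma=c(x)(x-a)^{m(a)}$ with $m(a)$ even and $c(a)>0$. Taking $s=\pm(x-a)$ gives a complete family of interfaces, with $J=f^{(m(a))}(a)$. ∎

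When $m=2$, comparison with [7] and [8] shows that imposing both constraints costs a factor of at least $c_0\log^3d$ over imposing either one.

### B. Separable polynomials

The relaxation of order $k$ in [1] requires sum of squares certificates of degree $2k$ for $f-h\ge0$ on $\mathbf B$, and for $y^T\nabla^2h(x)\,y\ge0$ on $\mathbf B\times\{|y|\le1\}$.

*Corollary 2: If $f=\sum_if_i(x_i)$, then $e_d(f)=\sum_ie_d(f_i)$. Moreover $\|\check f-f_{dk}\|_1=e_d(f)$ whenever $2k\ge\max(d,\deg f)$.*

*Proof:* Write $f=f_1(x_1)+F(z)$ with $z=(x_2,\dots,x_n)$, and let $h$ be feasible in (1). For each $z$, the polynomial $h(\cdot,z)-F(z)$ is feasible for $f_1$. So the mean $\bar h(z)$ of $h$ over $x_1$ satisfies

$$\bar h(z)-\int f_1\,d\lambda+\rho_d(f_1)\le F(z).$$

The left side is a convex polynomial of degree at most $d$, so $\rho_d(f)\ge\rho_d(f_1)+\rho_d(F)$. Adding underestimators gives the reverse inequality. Induction and $\check f=\sum_i\check f_i$ prove the first claim.

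Thus a sum of univariate optimizers $h_i$ is optimal. By the Markov–Lukács theorem, a polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-t^2)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degrees at most $2k$ and $2k-2$. Apply this to $f_i-h_i$, and with $k-1$ in place of $k$ to $h_i''$. This gives the required certificates. ∎

### C. Non separable polynomials

For $p\in\mathbb R^n$, let $M(p)$ be the set of minimizers of $f(x)-p^Tx$ on $\mathbf B$. Call $p$ *simple* if $\nabla^2f\succ0$ on $M(p)$ and $M(p)$ consists of one point or of two interior points.

*Theorem 2: (a) If some simple $p_0$ has two minimizers, then $e_d\ge c_0(\log d/d)^3$ for all large $d$.*

*(b) If $f$ is not convex on $\mathbf B$ and every $p$ is simple, then (2) holds, with a positive constant.*

*(c) For all $n\ge1$ and $D\ge6$, the polynomials satisfying the hypothesis of (b) form a nonempty open subset of $\mathbb R[x]_D$.*

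*Proof: (a)* For $p$ near $p_0$, let $a=a(p)$ and $b=b(p)$ be the solutions of $\nabla f=p$ near the two minimizers. Then $M(p)\subset\{a,b\}$. The function

$$\Delta(p)=f(b)-p^Tb-f(a)+p^Ta$$

has gradient $a-b\ne0$. So $\Sigma=\{\Delta=0\}$ is a smooth hypersurface with normal $a-b$.

For $p\in\Sigma$ put $x=a+s(a-b)$. The differential of $(p,s)\mapsto x$ is

$$\dot x=Q\dot p+\dot s\,(a-b),\qquad Q=(1+s)\nabla^2f(a)^{-1}-s\,\nabla^2f(b)^{-1}.$$

Here $Q\succ0$ for $-1\le s\le r$, with $r>0$ small. Since $\dot p\perp a-b$, we have $\dot p^T\dot x=\dot p^TQ\dot p$. So the differential is injective, and $(p,s)$ are local coordinates.

Let $\gamma=f(a)+p^T(x-a)$. Using $\dot p\perp x-a$, we get $\nabla\gamma=p$. Hence $\dot x^T\nabla^2\gamma\,\dot x=\dot p^TQ\dot p$. Thus $\nabla^2\gamma\succeq0$, and its kernel is spanned by $a-b$, along which $s$ has derivative 1.

For $-1\le s\le0$ the point $x$ lies between the two minimizers, so $\check f=\gamma$. The function $\Delta(\nabla f(x))$ vanishes at $s=0$, and its $s$-derivative there is $(a-b)^T\nabla^2f(a)(a-b)>0$. For small $s>0$ it follows that $M(\nabla f(x))=\{x\}$, so $\check f=f$.

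Taylor's formula in $s$ gives $f-\gamma=cs^2$, with $c$ smooth and positive near $s=0$. We have found a nonempty interior interface of order 2, and Theorem 1 gives (a).

On this interface the matrix $\nabla^2f-J\nu\nu^T=\nabla^2\gamma$ is singular. Therefore

$$J=1/\big(\nu^T(\nabla^2f)^{-1}\nu\big).\tag{8}$$

*(b)* We first note a stability property. If $p$ is simple and $(f,p)$ is perturbed slightly, the new minimizers lie in small balls around the points of $M(p)$. The Hessian stays positive definite on these balls, so each contains at most one minimizer.

It follows that the set of $p$ with two minimizers is closed. It is bounded, because such a $p$ is a value of $\nabla f$ on $\mathbf B$. By the proof of (a), the corresponding minimizers form a compact smooth hypersurface $\Gamma\subset\operatorname{int}\mathbf B$.

Each $a\in\Gamma$ determines $p=\nabla f(a)$ and its partner $b$. The map $(a,s)\mapsto a+s(a-b)$ is a local diffeomorphism near $\Gamma\times\{0\}$ and is injective on that compact set. Hence it is injective for small $|s|$, and the local data of (a) make all of $\Gamma$ an interface.

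An interior point at which $\check f$ has subgradient $p$ lies in the convex hull of $M(p)$. So $\check f=f$ outside the compact union of the segments $[a,b]$. Near a point of an open segment, the coordinates of (a) show that $\check f=\gamma$ is smooth. Thus $\{\Gamma\}$ is complete, and $\Gamma$ is the boundary of $\{\check f<f\}$. It is nonempty because $f$ is not convex. Theorem 1 and (8) give (2).

*(c)* If $|p_i|>\max_{\mathbf B}|\partial_if|$, all minimizers have $x_i=\operatorname{sign}p_i$, and increasing $|p_i|$ does not change $M(p)$. So it suffices to check simplicity on a compact set of $p$. Openness follows from the stability property and the openness of non convexity.

For an example, take $f(x)=q(|x|)$ with $q(r)=27r^6-36r^4+25r^2$. Then

$$q(r)-12r+\tfrac{44}{27}=27\big(r-\tfrac13\big)^2\big(r-\tfrac23\big)^2\big((r+1)^2+\tfrac29\big),$$

and $q''>0$ on $[0,\frac13]\cup[\frac23,\infty)$. Hence $\check f=12|x|-\frac{44}{27}$ on the shell $\frac13\le|x|\le\frac23$, and $\check f=f$ elsewhere. The Hessian of $f$ is positive definite wherever $f=\check f$. The only segments on which $\check f$ is affine are radial segments in the shell. So every $p$ is simple. ∎

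### D. Examples

Table I lists some values given by Corollaries 1 and 2. The last row is the polynomial plotted in Figures 1 and 2 of [1]. Its interfaces in the two variables lie at $x_1=-1/12$ and $x_2=3/28$, and the constant is obtained by rescaling the box.

| $f$ | Box | $m$ | $\lim\,(d/\log d)^{m+1}e_d$ |
|---|---|---|---|
| $x^3$ | $[-1,1]$ | 2 | $3\sqrt3/(2\pi^3)$ |
| $(x^2-\frac14)^2$ | $[-1,1]$ | 2 | $2\sqrt3/\pi^3$ |
| $(x^2-\frac14)^4$ | $[-1,1]$ | 4 | $128\sqrt3/(45\pi^5)$ |
| $6x_1^3+10x_1^2-3x_1+7x_2^3+9x_2^2-4x_2$ | $[-1.5,1]^2$ | 2 | $2.44\ldots$ |

TABLE I. Asymptotic constants.

## V. Conclusion

For a polynomial with a regular envelope, the error of the best convex underestimator of degree $d$ is governed by an explicit integral over the interfaces. A single interior interface of order 2 rules out any rate better than $(\log d/d)^3$, whatever certificates are used to compute the underestimator. For separable polynomials, the first admissible semidefinite program of [1] already attains the optimal constant.

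These results are asymptotic for fixed $f$ and $n$, and they do not say how large $d$ must be. For non separable polynomials whose envelope has other singularities, such as the crease in the envelope of $x_1x_2$, they give at most a lower bound.

## References

[1] J.B. Lasserre, T.P. Thanh, *Convex underestimators of polynomials*, Proc. 50th IEEE CDC-ECC, Orlando (2011); journal version in J. Global Optim. **56**, pp. 1–25 (2013)

[2] I.P. Androulakis, C.D. Maranas, C.A. Floudas, *$\alpha$BB: a global optimization method for general constrained nonconvex problems*, J. Global Optim. **7**, pp. 337–363 (1995)

[3] A.S. Shvedov, *Coconvex approximation of functions of several variables by polynomials*, Math. USSR-Sb. **43**, pp. 515–526 (1982)

[4] A.S. Shvedov, *Orders of coapproximation of functions by algebraic polynomials*, Math. Notes **29**, pp. 63–70 (1981)

[5] A. Bondarenko, A. Prymak, I. Shevchuk, *Convex polynomial approximation on the unit ball*, arXiv:2611.21329 (2026)

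[6] M.J. Colbrook, C. Drysdale, *Convex Bernstein limits and sharp recovery on expanding intervals*, arXiv:2610.31546 (2026)

[7] G. Freud, *Über einseitige Approximation durch Polynome. I*, Acta Sci. Math. (Szeged) **16**, pp. 12–28 (1955)

[8] R.A. DeVore, Y.K. Hu, D. Leviatan, *Convex polynomial and spline approximation in $L_p$, $0<p<\infty$*, Constr. Approx. **12**, pp. 409–422 (1996)

[9] A. Eremenko, P. Yuditskii, *Uniform approximation of sgn(x) by polynomials and entire functions*, J. Anal. Math. **101**, pp. 313–324 (2007)

[10] F.W.J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press (2010)

[11] R.P. Boas, *Entire Functions*, Academic Press, New York (1954)

[12] E.M. Stein, *Harmonic Analysis*, Princeton University Press (1993)
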